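# Deciding whether a differential-algebraic equation comes from a bilinear system

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear control system can sometimes be made bilinear by adding state variables. The number of variables needed is not bounded in terms of the dimension and degree of the system, so the classical criteria do not give a terminating test.

For finitely many rational vector fields on a variety of any dimension, we give algorithms that decide three questions: whether they generate a finite-dimensional Lie algebra, whether the iterated derivatives of a given function span a finite-dimensional space, and whether they come from an action of a linear algebraic group on a projective model of the variety. It follows that one can decide whether a single-output differential-algebraic equation, of any order and with any number of inputs, is the input-output equation of a bilinear system on an invariant subvariety, with linear or with rational output. We also reduce rational realizability on an affine space, in every order, to the unirationality of one computable variety. Coefficients are constants from the algebraic closure of a finitely generated field of characteristic zero. We claim no complexity bounds.

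## 1. Introduction

Eliminating the states from a control system
$$\mathbf x'=\mathbf f(\mathbf x,\mathbf u),\qquad y=g(\mathbf x,\mathbf u)\tag{1}$$
with rational right-hand sides produces a differential-algebraic equation (DAE) relating the output $y$ to the inputs $\mathbf u=(u_1,\dots,u_m)$. The realization problem asks to recover a system of a prescribed kind from this equation. Without inputs, a rational realization exists exactly when the equation defines a unirational hypersurface (Forsman [8]). Pavlov and Pogudin [14] allowed an input and gave complete algorithms for first-order equations. Real and observable realizations are treated in [6].

Among nonlinear systems, the closest to linear ones are the *bilinear* systems
$$\mathbf x'=(A_0+u_1A_1+\dots+u_mA_m)\,\mathbf x.\tag{2}$$
Fliess and Kupka [7] showed that an input-affine system can be immersed into one of them exactly when the iterated Lie derivatives of its output span a finite-dimensional space. Sontag [17] gave a criterion in terms of input-output equations. Such immersions are now also studied as Koopman embeddings [9].

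If the space is finite-dimensional, repeated differentiation eventually reveals this. The difficulty is knowing when to stop. Clemente [1] lists the decidability of bilinear immersion as an open problem. The same difficulty arises for the Lie algebra generated by given vector fields, whose finite-dimensionality is the Lie–Scheffers condition for a superposition rule. An algorithm for that question was recently found for polynomial vector fields in at most two variables [19].

We solve both questions for rational vector fields in any dimension, with immersion understood for generic initial states (see Remark 1). We then solve the harder problem in which the output may be a rational function of the bilinear state. Here the linearizing functions are themselves unknown, and the task is to recognize the vector fields that come from a linear algebraic group acting birationally. For the additive group, a characterization without a degree bound is given in [4]. As a further application, we reduce both realization problems of [14], in all orders, to unirationality, which we do not decide.

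The proofs have three ingredients. Scanlon's quantifier elimination for valued differential fields [16] lets us compute exponents of solutions without solving the equations. Bounds on the structure of Lie algebras of vector fields reduce several derivations to one. Finally, the unknown denominator of a rational output is recovered from its logarithmic derivative. As in Darboux's theory of cofactors, this derivative has bounded degree although the denominator does not.

Section 2 states the problems and the main theorems. Section 3 contains the structural results, Sections 4 and 5 contain the algorithms, and Section 6 gives examples.

## 2. Preliminaries

Throughout, $k$ is the algebraic closure of $\mathbb Q(\theta)$, where $\theta$ is a finite, possibly empty, tuple of scalar parameters. Varieties are irreducible, and all derivations vanish on $k$. A *function field* is a finitely generated extension of $k$, given by generators and relations. We freely use the standard algorithms for elimination, subfield membership, normalization and Riemann–Roch spaces.

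### 2.1 Differential algebra

Let $F$ be a field containing $k$ with derivations $D_1,\dots,D_m$, which need not commute.

**Definition 1.** An element $g\in F$ is *finite* if it lies in a finite-dimensional $k$-subspace stable under all $D_i$. The finite elements form a ring.

**Definition 2.** A function field $F$ is *linearizable* if there are $R_1,\dots,R_m\in F$ and a finite-dimensional $k$-subspace $U\subset F$ that contains $1$, generates $F$ as a field, and satisfies $(D_i+R_i)U\subset U$ for all $i$.

Here $R_i$ acts by multiplication. Adjoining a variable $q$ with $D_iq=R_iq$ makes $qU$ stable under all $D_i$.

For one derivation $D$ and $g\neq0$, we write $g^\dagger=Dg/g$. For $\chi\in k[X]$, the expression $\chi(D+r)1$ is a differential polynomial in $r$, and
$$\chi(D+g^\dagger)1=\chi(D)g/g.\tag{3}$$
A *chart* for $(F,D,g)$ is a finitely generated normal $k$-algebra $A$ with fraction field $F$ such that $DA\subset A$ and $g^{\pm1}\in A$. One is obtained from any affine model of $F$ by inverting a suitable element.

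### 2.2 Valued differential fields

A *valued differential field* will mean a differential field $K\supset k$ with a valuation $v$, of any rank, that is trivial on $k$ and satisfies $v(a')\geq v(a)$ for all $a$. We also write $\partial$ for its derivation. The residue field inherits a derivation, and $a\equiv b$ means $v(a-b)>0$.

We use the following theorem of Scanlon [16]; see [15, §1.1 and Theorem 1.4] for this formulation. *The theory of valued fields of residue characteristic zero with a derivation satisfying $v(a')\ge v(a)$ has a recursively axiomatized model companion $T$. The theory $T$ eliminates quantifiers in the language of differential rings with the relation $v(a)\le v(b)$.* In particular, every valued differential field embeds into a model of $T$.

**Lemma 1.** *Let $\psi(\mathbf r,\mathbf z)$ be a quantifier-free formula of this language over $k$. One can compute a Boolean combination $\psi_0(\mathbf r)$ of differential equations over $k$ with the following property. For a tuple $\mathbf r$ in a differential field $M\supset k$, the condition $\psi_0(\mathbf r)$ holds if and only if $\psi(\mathbf r,\mathbf z)$ has a solution $\mathbf z$ in some valued differential field $K\supset M$ whose valuation is trivial on $M$. In particular, such tuples $\mathbf r$ with entries in $k$ form a computable constructible set.*

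*Proof.* Treat the coefficients as extra variables, and enumerate proofs from $T$ until a quantifier-free equivalent of $\exists\mathbf z\,\psi$ is found. Replace each $v(a)\le v(b)$ in it by "$a\ne0$ or $b=0$", and call the result $\psi_0$. In every model of $T$ containing $M$ as a trivially valued subfield, $\psi_0(\mathbf r)$ is equivalent to $\exists\mathbf z\,\psi(\mathbf r,\mathbf z)$. Both $M$ and every $K$ as in the statement embed into such a model. ∎

### 2.3 The realization problem

As in [13], we allow the state to lie on a variety. A *rational system on $X$* consists of a derivation $f\colon E\to E(\mathbf u)$, where $E=k(X)$, and an output $g\in E(\mathbf u)$. For $X=\mathbb A^n$ this is (1). The system is *input-affine* if $f$ and $g$ are affine in $\mathbf u$.

The system is *bilinear* if $X\subset\mathbb A^N$ is a closed subvariety to which the vector fields $A_i\mathbf x$ are tangent, and $f$ is given by (2). Its output is *linear* if $g=(c_0+\sum u_ic_i)\cdot\mathbf x$ with $c_i\in k^N$. An arbitrary $g\in E(\mathbf u)$ is called a *rational* output.

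Let $P\in k[y^{(\infty)},\mathbf u^{(\infty)}]$ be irreducible of order $h\ge0$ in $y$. Its general solution generates a differential field
$$\mathcal F=k(\mathbf u^{(\infty)},y,y',\dots,y^{(h)}),$$
in which $P$ generates the ideal of relations among the listed elements. A system makes $E(\mathbf u^{(\infty)})$ a differential field. It *realizes* $P$ if $y\mapsto g$ defines a differential embedding $\mathcal F\to E(\mathbf u^{(\infty)})$ over $k(\mathbf u^{(\infty)})$. This says that $P$ is its input-output equation.

**Theorem 1.** *Given a function field $F$ over $k$, derivations $D_1,\dots,D_m$ of $F$ and an element $g\in F$, one can decide*

* *(a) whether the Lie algebra generated over $k$ by $D_1,\dots,D_m$ is finite-dimensional;*
* *(b) whether $g$ is finite;*
* *(c) whether $F$ is linearizable.*

*In the positive cases one can compute, respectively, a basis of the Lie algebra, a basis of the smallest stable space containing $g$, and the data $U,R_1,\dots,R_m$.*

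**Theorem 2.** *Given $P$ as above, one can decide whether it has a realization of each of the following kinds, and construct one if it exists:*

* *(a) a bilinear system with linear output;*
* *(b) a bilinear system with rational output;*
* *(c) a rational (resp. input-affine rational) system on some variety.*

*In case (c), the variety returned has dimension $h$, and $P$ has a rational (resp. input-affine rational) realization on an affine space if and only if this variety is unirational.*

**Remark 1.** The question in [1] concerns the generating series of a polynomial system at one initial state. If the Lie algebra of the system spans the tangent space at that state, every polynomial is determined by its generating series. The series of the output is then rational exactly when the output is finite, so Theorem 1(b) answers the question. We do not settle it for the remaining initial states.

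## 3. Theory

### 3.1 Linearizable fields

Let $D$ be a regular vector field on a smooth projective variety $S$, and let $H$ be a divisor on $S$. A *cofactor of $H$* is a function $R_H\in k(S)$ such that $R_H-\eta^\dagger$ is regular on every open set on which $H$ has equation $\eta$. It is unique up to an additive constant. The identity
$$(D+R_H)(a/\eta)=\big(Da+(R_H-\eta^\dagger)a\big)/\eta$$
shows that $D+R_H$ preserves the finite-dimensional space $H^0(S,\mathcal O(H))\subset k(S)$.

**Lemma 2.** *For a function field $F$ with derivations $D_1,\dots,D_m$, the following are equivalent.*

1. *$F$ is linearizable.*
2. *A connected linear algebraic group $G$ acts on a smooth projective variety $S$ with $k(S)=F$, and every $D_i$ is induced by an element of $\operatorname{Lie}G$.*
3. *The $D_i$ extend to a field $E\supset F$ in which every element of $F$ is a quotient of finite elements.*

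*In the situation of 2, every divisor on $S$ has a cofactor with respect to each $D_i$.*

*Proof.* $1\Rightarrow2$. Let $\mathbf w$ be a basis of $U$, and write $(D_i+R_i)\mathbf w=A_i\mathbf w$. Let $S_0$ be the projective variety with generic point $[\mathbf w]$. The linear vector field given by $A_i$ preserves the homogeneous ideal of $S_0$ and induces $D_i$ on $k(S_0)=F$. Take for $G$ the identity component of the stabilizer of $S_0$ in the general linear group, and for $S$ an equivariant resolution of $S_0$ [12, Chapter 3].

$2\Rightarrow1$. For any divisor $H$, some $\mathcal O(eH)$ with $e>0$ has a $G$-linearization [10, §2.4]. Differentiating it gives an operator $D_i+R$ on this subsheaf of $F$, and $R/e$ is a cofactor of $H$. This proves the last assertion. Now take $H$ effective and very ample, and $U=H^0(S,\mathcal O(H))$.

$1\Rightarrow3$. Take $E=F(q)$ with $D_iq=R_iq$. It is the fraction field of $k[qU]$.

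$3\Rightarrow1$. Choose a finite-dimensional stable space $W\subset E$ such that $F$ is generated by quotients of elements of $W$. The kernel $N$ of the multiplication map $F\otimes_kW\to E$ is stable under $D_i\otimes1+1\otimes D_i$. So is the line $\bigwedge^rN\subset F\otimes\bigwedge^rW$, where $r=\dim N$.

Let $\omega=\sum w_j\otimes e_j$ span this line, with $(e_j)$ a basis of $\bigwedge^rW$ and one $w_j$ equal to $1$. The $i$-th operator sends $\omega$ to $-R_i\omega$ for some $R_i\in F$. Comparing coordinates shows that $U=\sum kw_j$ is stable under $D_i+R_i$.

The $w_j$ are the Plücker coordinates of $N$, so $N$ is defined over $k(U)$. Let $a/b\in F\setminus k$ with $a,b\in W$. The line $N\cap(F\otimes\langle a,b\rangle)$ is spanned by $1\otimes a-(a/b)\otimes b$ and is defined over $k(U)$. Hence $a/b\in k(U)$, and $k(U)=F$. ∎

### 3.2 Finite-dimensional Lie algebras of derivations

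Let $n=\operatorname{trdeg}_kF\ge1$, and let $\mathfrak g$ be the Lie algebra generated by $D_1,\dots,D_m$. Put
$$\widetilde F=\operatorname{Frac}\operatorname{Sym}_F(\operatorname{Der}_kF).$$
This function field has transcendence degree $2n$. Each derivation $D$ of $F$ extends to a derivation of $\widetilde F$ that acts on $\operatorname{Der}_kF$ as $\operatorname{ad}D$.

Bounds of the following type are classical (compare [5]). We include a proof of a version sufficient for our purposes.

**Lemma 3.** *If $\mathfrak g$ is finite-dimensional with radical $\mathfrak r$, then $\dim\mathfrak g/\mathfrak r\le16n^2$, and $\mathfrak r$ has derived length at most $2n+2$.*

*Proof.* The $k$-algebra generated by $\mathfrak g$ in $\widetilde F$ is the coordinate ring of a variety $Y\subset\mathfrak g^*$ of dimension at most $2n$. The ideal of $Y$ is stable under $\operatorname{ad}\mathfrak g$. Hence every connected algebraic subgroup of $GL(\mathfrak g)$ with Lie algebra inside $\operatorname{ad}\mathfrak g$ acts on $Y$. The action is faithful because $\mathfrak g\subset k[Y]$.

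A torus acting faithfully on $Y$ has dimension at most $2n$, so a Levi subalgebra of $\mathfrak g$ has rank at most $2n$. By the classification, a semisimple Lie algebra of rank $r$ has dimension at most $4r^2$. This gives the first bound.

By Lie's theorem, $\operatorname{ad}[\mathfrak r,\mathfrak r]$ is the Lie algebra of a unipotent group. Consider any unipotent group $G$ acting faithfully on $Y$. Its orbits are closed. If the general orbits of $G$ and $[G,G]$ have the same dimension, they coincide. A general stabilizer then surjects onto $G/[G,G]$, so it equals the nilpotent group $G$, and $G$ is trivial.

Thus the general orbit dimension drops at each step of the derived series until the group becomes trivial. It follows that the $(2n+1)$-st derived algebra of $\mathfrak r$ is central, and the next one is zero. ∎

For a subspace $V\subset\mathfrak g$ with a chosen basis $e_1,\dots,e_s$, put
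$$V^+=k[\operatorname{ad}e_1]\cdots k[\operatorname{ad}e_s]\,\big(V+[V,V]\big).\tag{4}$$

**Lemma 4.** *Suppose that $V$ contains $D_1,\dots,D_m$, and that $V+\mathfrak a=\mathfrak g$ for an ideal $\mathfrak a$. Then $V^++[\mathfrak a,\mathfrak a]=\mathfrak g$.*

*Proof.* Work modulo $[\mathfrak a,\mathfrak a]$, so that $\mathfrak a$ is a $\mathfrak g/\mathfrak a$-module. Let $\mathfrak m$ be the submodule generated by $\mathfrak a\cap(V+[V,V])$. The $e_j$ span $\mathfrak g/\mathfrak a$, so ordered monomials in them span its enveloping algebra. Hence $\mathfrak m\subset V^+$. Moreover, $\mathfrak m$ is an ideal of $\mathfrak g$, and $[V,V]\subset V+\mathfrak m$ because $\mathfrak g=V+\mathfrak a$. So $V+\mathfrak m$ is a subalgebra containing the generators, and it equals $\mathfrak g$. ∎

### 3.3 General realizability criterion

We now recover the observation field of [18, 3] from the equation alone. Commutation conditions like (ii) below are familiar from local realization theory [2], and the first half of the proof is close to [3, Proposition 4.7].

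Write $\delta$ for the derivation of $\mathcal F$, and put $F_h=k(\mathbf u^{(\le h)},y^{(\le h)})$. Suppose that $P$ has order at most $h$ in every input. For $j>h$, let $\partial_{ij}$ be the derivation of $\mathcal F$ that sends $u_i^{(j)}$ to $1$ and kills $y^{(\le h)}$ and all other $u_l^{(s)}$. For $j=h,\dots,0$, define
$$\partial_{ij}=[\partial_{i,j+1},\delta].\tag{5}$$
Descending induction gives $\partial_{ij}y^{(s)}=0$ for $s<j\le h+1$. It also shows that $\partial_{ij}$ acts on $k(\mathbf u^{(\infty)})$ as $\partial/\partial u_i^{(j)}$.

**Proposition 5.** *$P$ has a rational realization on some variety if and only if*

* *(i) $P$ has order at most $h$ in every input;*
* *(ii) the $\partial_{ij}$ with $j\le h$ preserve $F_h$ and commute on it;*
* *(iii) $F_h=(F_h\cap\ker\partial_{ij})(u_i^{(j)})$ for all $i$ and all $j\le h$.*

*In this case, let $F_P$ be the common kernel of these derivations in $F_h$. Then $\operatorname{trdeg}_kF_P=h$, and $(F_P,\delta,y)$ is a realization of $P$. Every realization $(E,f,g)$ has $F_P\subset E$, with $f$ extending $\delta$.*

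*Proof.* Let $M$ be a field with commuting derivations and field of constants $C$, and let $M_0$ be a stable subfield. Then $M_0$ and $C$ are linearly disjoint over $M_0\cap C$ [11, Chapter II, §1]. Consequently, for a tuple $\mathbf z$ in $M_0$ that is algebraically independent over $C$,
$$M_0\cap C(\mathbf z)=(M_0\cap C)(\mathbf z).\tag{6}$$

Suppose that $(E,f,g)$ realizes $P$. The partial derivatives $\partial/\partial u_i^{(j)}$ of $E(\mathbf u^{(\infty)})$ over $E$ satisfy (5), as one checks on $E$ and on the inputs. Also $y^{(s)}\in E(\mathbf u^{(\le s)})$. For $j>h$, differentiating $P=0$ therefore shows that $\partial P/\partial u_i^{(j)}$ vanishes in $\mathcal F$. It is thus divisible by $P$, hence zero. This proves (i).

By descending induction, the partial derivatives preserve $\mathcal F$ and restrict to the $\partial_{ij}$. With $E_0=E\cap\mathcal F$, formula (6) gives
$$F_h\subset E_0(\mathbf u^{(\le h)})\subset\mathcal F=F_h(\mathbf u^{(>h)}).$$
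The $\mathbf u^{(>h)}$ are algebraically independent over the middle field, so $F_h=E_0(\mathbf u^{(\le h)})$. This gives (ii), (iii) and $F_P=E_0\subset E$.

Conversely, assume (i)–(iii). The kernel in $F_h$ of one $\partial_{ij}$ is stable under the others, and by (6) it inherits condition (iii) for each of them. Induction gives $F_h=F_P(\mathbf u^{(\le h)})$, a purely transcendental extension. Hence $\mathcal F=F_P(\mathbf u^{(\infty)})$, the $\partial_{ij}$ are its partial derivatives, and $\operatorname{trdeg}_kF_P=h$. Since $\partial_{ij}y=0$ for $j\ge1$, we have $y\in F_P(\mathbf u)$. For $a\in F_P$, we have $\delta a\in F_h(\mathbf u^{(h+1)})$, and (5) gives $\partial_{i,j+1}\delta a=0$ for $0\le j\le h$. So $\delta a\in F_P(\mathbf u)$. ∎

## 4. One derivation

Fix a function field $F$ with one derivation $D$, and a nonzero $g\in F$.

A *test point* of a chart $A$ is a triple $(K,c,\varphi)$. Here $K$ is a valued differential field, $c\in K$ is a nonzero constant with $v(c)\ge0$, and $\varphi\colon A\to K$ is a $k$-algebra homomorphism with
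$$\varphi(a)'=c\,\varphi(Da)\qquad(a\in A).$$
Thus a test point is a solution with time rescaled by $c$. The defining conditions are quantifier-free in $c$ and the images of the generators of $A$, so Lemma 1 applies. Inverses occurring in formulas below are named by extra variables.

### 4.1 Finite elements

If $g$ is finite, let $\chi$ be the monic polynomial of least degree with $\chi(D)g=0$, and let $\Lambda\subset k$ be its set of roots. Call $\lambda\in\Lambda$ a *vertex* if some additive map $\ell\colon\mathbb Z\Lambda\to\mathbb Z$ attains its minimum on $\Lambda$ only at $\lambda$. Every root is a rational convex combination of vertices.

**Lemma 6.** *One can either certify that $g$ is not finite, or compute a monic $\pi_g\in k[X]$ with the following property. If $g$ is finite, then $\pi_g$ divides $\chi$, and $\chi/\pi_g$ vanishes at no vertex.*

*Proof.* Replace $F$ by $k(g,Dg,\dots)$, and choose a chart $A$. We apply Lemma 1 twice.

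First, let $\psi_0(r)$ be the differential condition obtained from the statement "there is a test point $(K,1,\varphi)$ with $\varphi(g^\dagger)\equiv r$".

Second, compute the constructible set $\Gamma$ of pairs $(\lambda,\rho)\in k^2$ for which some valued differential field contains elements $t,e,r$ such that
$$t'=1,\quad v(t)=0,\quad e'=0,\quad v(e)<0,\quad e(r-\lambda)\equiv\rho/t,$$
and $\psi_0(r)$ holds with respect to the derivation $e^{-1}\partial$.

Assume that $g$ is finite. Let $\mu(\lambda)\ge0$ denote the multiplicity of $\lambda$ as a root of $\chi$.

*Claim 1. If $(\lambda,\rho)\in\Gamma$, then $\rho$ is an integer with $0\le\rho<\mu(\lambda)$.*

By (3), $\chi(D+g^\dagger)1=0$. Applying $\varphi$ and passing to the residue field shows that $\psi_0(r)$ implies $\chi(\partial+r)1=0$ in any differential field.

Take $t,e,r$ as in the definition of $\Gamma$. Put $s=e(r-\lambda)$ and $\mu=\mu(\lambda)$, and write $\chi(\lambda+X)=\sum_{j\ge\mu}a_jX^j$, with $a_\mu\ne0$. Then
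$$0=e^\mu\chi(e^{-1}\partial+r)1=\sum_{j\ge\mu}a_je^{\mu-j}(\partial+s)^j1.$$
In the residue field this becomes
$$0=(\partial+\rho/t)^\mu1=\rho(\rho-1)\cdots(\rho-\mu+1)\,t^{-\mu},$$
which proves the claim.

*Claim 2. If $\lambda$ is a vertex, then $(\lambda,\mu(\lambda)-1)\in\Gamma$.*

The ring $B=k[g,Dg,\dots]$ is graded by the generalized eigenspaces $B_\nu$ of $D$, with $\nu\in\mathbb Z\Lambda$. Choose $\ell$ as in the definition of a vertex, and let $\varepsilon$ be a new constant. Multiplication by $\varepsilon^{\ell(\nu)}$ on $B_\nu$ defines an injective differential homomorphism $B\to F[\varepsilon^{\pm1}]$. It extends to $\varphi\colon F\to F((\varepsilon))$. For the $\varepsilon$-adic valuation we have $\varphi(g^\dagger)\equiv g_\lambda^\dagger$, where $g_\lambda$ is the component of $g$ in $B_\lambda$. So $\psi_0(g_\lambda^\dagger)$ holds.

Adjoin to $F$ elements $t$ and $w\ne0$ with $t'=1$ and $w'=\lambda w$, and let $C$ be the resulting field of constants. By minimality of $\chi$, the element $p=g_\lambda/w$ is a polynomial in $C[t]$ of degree $\mu(\lambda)-1$. Thus $\lambda+p'/p\in C(t)$ satisfies $\psi_0$.

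Take $K=C(t)((\varepsilon))$ and $e=1/\varepsilon$. The substitution $t\mapsto et$ embeds $(C(t),d/dt)$ into $(K,e^{-1}\partial)$. Therefore $r=\lambda+p'(et)/p(et)$ satisfies $\psi_0$ with respect to $e^{-1}\partial$. Since $e(r-\lambda)\equiv(\deg p)/t$, the claim follows.

If $\Gamma$ is not a finite nonempty subset of $k\times\mathbb Z_{\ge0}$, the claims show that $g$ is not finite. Otherwise, let $\pi_g$ be the least common multiple of the polynomials $(X-\lambda)^{\rho+1}$ for $(\lambda,\rho)\in\Gamma$. ∎

The vertices confine $\Lambda$ to a polytope. An arithmetic argument also confines it to a lattice.

**Lemma 7.** *Given $\pi_g$, one can compute an integer $b$ such that $|\Lambda|\le b$ if $g$ is finite.*

*Proof.* For a tuple of variables $\mathbf z$, let $\mathbb Z(\mathbf z)$ be the ring obtained from $\mathbb Z[\mathbf z]$ by inverting all polynomials with coprime coefficients. It is Noetherian, integrally closed and stable under partial derivatives.

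Choose a $D$-stable subfield $F_0\subset F$ that is finitely generated over $\mathbb Q$ and contains $\theta$ and $g$. Let $(\theta,\mathbf x)$ be a transcendence basis of $F_0$, and let $(\beta_j)$ be a basis of $F_0$ over $\mathbb Q(\theta,\mathbf x)$. Put $\mathcal M=\bigoplus_j\mathbb Z(\theta,\mathbf x)\beta_j$. Every element of $F_0$ has a positive integer multiple in $\mathcal M$. Compute $d>0$ such that all $d(Dx_i)\beta_j$ and all $dD\beta_j$ lie in $\mathcal M$. Then $dD$ preserves $\mathcal M$.

Suppose that $g$ is finite. Then $W=\mathbb Q(\theta)[D]g$ is finite-dimensional over $\mathbb Q(\theta)$. For some nonzero $q\in\mathbb Z[\theta,\mathbf x]$, the coordinates of all elements of $qW$ are polynomials in $\mathbf x$ of bounded degree. For elements of $q(W\cap\mathcal M)$, the coefficients of these polynomials lie in $\mathbb Z(\theta)$ by Gauss's lemma. So $W\cap\mathcal M$ is a finitely generated $\mathbb Z(\theta)$-module. It spans $W$ and is stable under $dD$. Hence $d\lambda$ is integral over $\mathbb Z(\theta)$ for every $\lambda\in\Lambda$.

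Let $V$ be the $\mathbb Q$-span of the roots of $\pi_g$. Choose a finite extension of $\mathbb Q(\theta)$ containing $V$, with a basis $(\omega_j)$ integral over $\mathbb Z[\theta]$. The map $\lambda\mapsto(\operatorname{Tr}(d\lambda\omega_j))_j$ is injective on $V$. Multiply it by a common denominator in $\mathbb Z[\theta]$ and list the coefficients of the resulting polynomials. This gives a computable injective $\mathbb Q$-linear map $\iota\colon V\to\mathbb Q^s$.

If $g$ is finite, then $\Lambda\subset V$, and integrality gives $\iota(\Lambda)\subset\mathbb Z^s$. Take for $b$ the number of integer points in the convex hull of the images of the roots of $\pi_g$. ∎

**Algorithm 1** (finiteness for one derivation).

**Input:** $F$, $D$ and $g\neq0$. **Output:** whether $g$ is finite.

* **(S1)** Compute $\pi_g$ and the bound $b$ of Lemma 7.
* **(S2)** Repeat $b$ times: compute $\pi_g$ for the current $g$, replace $g$ by $\pi_g(D)g$, and return YES if the result is zero.
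* **(S3)** Return NO.

The algorithm also returns NO whenever Lemma 6 certifies that an element is not finite.

**Proposition 8.** *Algorithm 1 is correct.*

*Proof.* If it returns YES, a nonzero polynomial in $D$ kills $g$. Conversely, if $g$ is finite, then $\pi_g(D)g$ is finite with minimal polynomial $\chi/\pi_g$. This polynomial has fewer distinct roots than $\chi$. So zero is reached within $|\Lambda|\le b$ steps. ∎

### 4.2 Cofactors

**Proposition 9.** *One can compute a finite set $\mathcal R(D,g)\subset F$ with the following property. Let $S$ be a smooth projective model of $F$ on which $D$ is regular and every divisor has a cofactor. Then $\mathcal R(D,g)$ contains a cofactor of the polar divisor of $g$ on $S$.*

The algorithm is not given $S$, and it terminates whether or not such an $S$ exists.

*Proof.* Choose a chart $A$ and a normal projective completion of $\operatorname{Spec}A$. Compute $b\ge0$ such that $D$ has a pole of order at most $b$ along each boundary divisor. Every logarithmic derivative then has a pole of order at most $b+1$ there. Let $L$ be the finite-dimensional space of elements of $A$ with poles of order at most $b+1$ along the boundary divisors.

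By Lemma 1, we can compute the subspace
$$L_1=\{R\in L:\ v(c\varphi(R))\ge0\text{ for all test points }(K,c,\varphi)\},$$
which contains $k$. For $R\in L_1$, we can also compute the constructible set $\operatorname{Res}(R)\subset k$ of those $\rho$ for which there are a test point and an element $t\in K$ with
$$v(c)>0,\quad t'=1,\quad v(t)=0,\quad c\varphi(R)\equiv\rho/t.$$
In Steps 1–4 we assume that $S$ exists and identify these sets.

*Step 1: transversal divisors.* Let $w$ be a divisorial valuation of $F$ whose ring $\mathcal O_w$ is stable under $D$. Let $\pi$ be a uniformizer and $\kappa$ the residue field. If $w(D\pi)>0$, call $w$ *invariant*. Then $(F,w)$ is a valued differential field. Otherwise, call $w$ *transversal*.

In the transversal case, the Taylor map
$$a\longmapsto\sum_{j\ge0}\overline{D^ja}\;\tau^j/j!\qquad(a\in\mathcal O_w)$$
extends to an embedding $F\to\kappa((\tau))$. It takes $D$ to $d/d\tau$ and $w$ to the order in $\tau$. Let $Z$ be the center of $w$ on $S$. The local ring of $Z$ is $D$-stable, so it maps into $k(Z)[[\tau]]$. Hence $F$ maps into $k(Z)((\tau))$, and $\kappa=k(Z)$. Thus the center of a transversal valuation is a divisor of $S$.

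Let $Z_1,\dots,Z_s$ be the transversal prime divisors of $S$ that do not appear as divisors of $\operatorname{Spec}A$. They are finite in number because the two varieties share an open set. Let $R_j$ be a cofactor of $Z_j$. Its expansion at $Z_j$ begins with $1/\tau$, and it has no other poles on $S$. In particular, $1,R_1,\dots,R_s$ are linearly independent.

*Step 2: each $R_j$ lies in $L_1$.* At the center on $S$ of any valuation, $R_j$ differs by a regular function from $\eta^\dagger$, where $\eta$ is a local equation of $Z_j$. This gives the required bound along the boundary, and regularity along the invariant divisors of $\operatorname{Spec}A$. By Step 1, a transversal divisor of $\operatorname{Spec}A$ is a divisor of $S$ different from $Z_j$, so $R_j$ is regular there too. Since $A$ is normal, $R_j\in L$.

The operator $D+R_j$ preserves $H^0(S,\mathcal O(Z_j))$, which contains $1$. So there is a relation $\sum_{i\le N_j}\alpha_i(D+R_j)^i1=0$ with $\alpha_i\in k$ and $\alpha_{N_j}=1$. At a test point, $\sigma_j=c\varphi(R_j)$ therefore satisfies
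$$\sum_{i\le N_j}\alpha_i\,c^{N_j-i}(\partial+\sigma_j)^i1=0.\tag{7}$$
If $v(\sigma_j)<0$, the monomial $\sigma_j^{N_j}$ has strictly smaller valuation than every other monomial in (7), which is impossible. Hence $R_j\in L_1$.

*Step 3: the elements $1,R_1,\dots,R_s$ span $L_1$.* Let $R\in L_1$. Taking $K=F$ and $c=1$ shows that $R$ has no pole along an invariant divisor of $S$. Since $R\in A$, its only possible poles on $S$ are the $Z_j$.

Suppose that its expansion at $Z_j$ begins with $a\tau^{-e}$, where $e\ge1$ and $0\ne a\in\kappa=k(Z_j)$. Let $v_0$ be any valuation of $\kappa$ trivial on $k$. Give $K=\kappa(t)((\varepsilon))$ the derivation $d/dt$ and the $\varepsilon$-adic valuation refined by the Gauss extension of $v_0$ to $\kappa(t)$. This is a valued differential field. The Taylor map followed by $\tau\mapsto\varepsilon t$ is a test point with $c=\varepsilon$, and
$$c\varphi(R)=a\,t^{-e}\varepsilon^{1-e}+O(\varepsilon^{2-e}).\tag{8}$$
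So $e=1$ and $v_0(a)\ge0$. As $v_0$ is arbitrary, $a\in k$. Subtracting suitable constant multiples of the $R_j$ from $R$ now leaves a function without poles on $S$, that is, a constant.

*Step 4: for $R=a_0+\sum a_jR_j$, the set $\operatorname{Res}(R)$ is finite and contains $a_1,\dots,a_s$.* It contains $a_j$ by the test point of Step 3 with $v_0$ trivial, since $R=a_j/\tau+O(1)$ at $Z_j$.

Now let $\rho\in\operatorname{Res}(R)$, with a corresponding test point. Since $v(c)>0$, equation (7) reduces to $(\partial+\bar\sigma_j)^{N_j}1=0$ in the residue field. Adjoin nonzero elements $q_j$ with $q_j'=\bar\sigma_jq_j$. By (3), each $q_j$ is a polynomial in $\bar t$ of degree less than $N_j$, with constant coefficients. Comparing residues at $\bar t=0$ in $\sum a_jq_j'/q_j=\rho/\bar t$ gives
$$\rho=\sum_ja_jn_j,\qquad n_j\in\{0,\dots,N_j-1\}.\tag{9}$$
This leaves finitely many possibilities.

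*Step 5: the computation.* Compute a basis $1,B_1,\dots,B_s$ of $L_1$, and the sets $\operatorname{Res}(B_i)$. If one of these sets is infinite, or if $g^\dagger\notin L_1$, return the empty set.

Otherwise, consider each of the finitely many invertible $s\times s$ matrices $(a_{ij})$ with $a_{ij}\in\operatorname{Res}(B_i)$. Define $R_j^*$ by $B_i=\sum_ja_{ij}R_j^*$, and write $g^\dagger=e_0+\sum_je_jR_j^*$. If $e_1,\dots,e_s$ are integers, put
$$\sum_j\max(0,-e_j)\,R_j^*\tag{10}$$
into $\mathcal R(D,g)$.

Suppose that $S$ exists. Since $g$ is a unit of $A$, its divisor on $S$ consists of invariant divisors and some of the $Z_j$. Invariant divisors have constant cofactors. Hence $g^\dagger$ differs by a constant from $\sum_j\operatorname{ord}_{Z_j}(g)R_j$, and it lies in $L_1$. By Steps 2–4, one of the matrices gives $R_j^*-R_j\in k$ for all $j$. For this matrix, $e_j=\operatorname{ord}_{Z_j}(g)$, and (10) is a cofactor of the polar divisor of $g$. ∎

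## 5. Several derivations

For a finite-dimensional space $V$ and one derivation $D$, applying Algorithm 1 to a basis of $V$ decides whether $k[D]V$ is finite-dimensional. If it is, repeated differentiation computes it. Working in $\widetilde F$, we can do the same for $k[\operatorname{ad}D]V$.

### 5.1 Algorithm for Lie algebras

We may assume that $n=\operatorname{trdeg}_kF\ge1$.

**Algorithm 2** (finite-dimensionality).

**Input:** $F$ and $D_1,\dots,D_m$. **Output:** a basis of $\mathfrak g$, or NO if $\dim\mathfrak g=\infty$.

* **(S1)** Let $V$ be the span of all brackets of length at most $16n^2$ in the $D_i$, including the $D_i$ themselves.
* **(S2)** Repeat $2n+2$ times: replace $V$ by the space $V^+$ of (4). Return NO if one of the intermediate spaces is infinite-dimensional.
* **(S3)** If $[V,V]\subset V$, return a basis of $V$. Otherwise return NO.

**Proposition 10.** *Algorithm 2 is correct.*

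*Proof.* All the spaces considered lie in $\mathfrak g$, so an answer NO in (S2) is correct. If a basis is returned, $V$ is a subalgebra containing the generators, so $V=\mathfrak g$.

Suppose that $\mathfrak g$ is finite-dimensional. The images in $\mathfrak g/\mathfrak r$ of the spans of brackets of length at most $1,2,\dots$ increase strictly until they fill it. By Lemma 3, $V+\mathfrak r=\mathfrak g$ after (S1). By Lemma 4, each iteration replaces the ideal in this equality by its derived algebra. By Lemma 3 again, $V=\mathfrak g$ at the end of (S2). ∎

*Proof of Theorem 1(a) and (b).* Part (a) is Proposition 10.

For (b), replace $F$ by the subfield generated by $g$ and all its iterated derivatives. To compute this field, adjoin derivatives until it becomes stable. This process stops because intermediate fields of a finitely generated extension are finitely generated.

Let $W$ be the smallest stable space containing $g$. It generates $F$, so $\mathfrak g$ acts faithfully on $W$. Hence $g$ is not finite if Algorithm 2 returns NO. Otherwise we obtain a basis $e_1,\dots,e_s$ of $\mathfrak g$, and the Poincaré–Birkhoff–Witt theorem gives
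$$W=k[e_1]\cdots k[e_s]\,g.$$
Applying the factors one at a time either computes $W$ or exhibits an infinite-dimensional subspace of it. ∎

### 5.2 Algorithm for linearizability

**Algorithm 3** (linearizability).

**Input:** $F=k(g_1,\dots,g_p)$ with all $g_l\ne0$, and $D_1,\dots,D_m$. **Output:** the data of Definition 2, or NO if they do not exist.

* **(S1)** Compute the sets $\mathcal R(D_i,g_l)$ of Proposition 9.
* **(S2)** For each $l$, go through the tuples $(R_{1l},\dots,R_{ml})\in\prod_i\mathcal R(D_i,g_l)$. Extend the derivations to $F(q)$ by $D_iq=R_{il}q$, and use Theorem 1(b) to test whether $q$ and $qg_l$ are finite. If no tuple passes for some $l$, return NO.
* **(S3)** For each $l$, fix a tuple that passes. Write the smallest stable space containing $q$ and $qg_l$ as $qU_l$, with $U_l\subset F$. Return $U=\operatorname{span}(U_1\cdots U_p)$ and $R_i=\sum_lR_{il}$.

**Proposition 11.** *Algorithm 3 is correct.*

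*Proof.* Each $U_l$ contains $1$ and $g_l$, and is stable under the operators $D_i+R_{il}$. By the Leibniz rule, the returned data satisfy Definition 2.

Conversely, suppose that $F$ is linearizable, and take $S$ from Lemma 2. Let $H$ be the polar divisor of $g_l$ on $S$. By Proposition 9, one of the tuples in (S2) consists of cofactors of $H$ with respect to $D_1,\dots,D_m$. For this tuple, $q\,H^0(S,\mathcal O(H))$ is a finite-dimensional stable space containing $q$ and $qg_l$. So the tuple passes. ∎

This completes the proof of Theorem 1.

### 5.3 Algorithms for realizations

*Proof of Theorem 2.* Conditions (i) and (ii) of Proposition 5 are checked directly. Condition (iii) asks, for a derivation $D$ of a function field $F$ and an element $u$ with $Du=1$, whether $F=C(u)$, where $C=\ker D$. We claim that this holds exactly when Algorithm 3 returns data $U,R$ for which $D+R$ has a single eigenvalue on $U$.

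If $F=C(u)$, then $F$ is linearizable by Lemma 2, because the elements of $C[u]$ are finite. Two different eigenvalues would give a quotient of eigenvectors whose logarithmic derivative is a nonzero constant. No element of $C(u)$ has this property. Conversely, suppose that $\lambda$ is the only eigenvalue, with eigenvector $w_0$. Then
$$D(w/w_0)=\big((D+R-\lambda)w\big)/w_0\qquad(w\in U).$$
The elements $w/w_0$ are therefore killed by a power of $D$, so they lie in $C[u]$. They generate $F$, which proves the claim.

If one of (i)–(iii) fails, there is no realization of any kind. Otherwise, generators of $F_P$ can be found by enumerating elements of $F_h$ killed by all $\partial_{ij}$ until they generate $F_h$ together with $\mathbf u^{(\le h)}$. This gives the realization $(F_P,\delta,y)$, which every realization extends.

*(c)* An input-affine realization exists exactly when this one is input-affine. A realization on $\mathbb A^n$ gives an embedding $F_P\subset k(x_1,\dots,x_n)$, so $F_P$ is unirational. Conversely, given such an embedding, the derivation extends to $k(x_1,\dots,x_n)$, since the characteristic is zero. In the input-affine case, extend each coefficient of $\delta$ with respect to $\mathbf u$ separately.

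*(a) and (b)* In both cases it is necessary that $\delta|_{F_P}=D_0+\sum u_iD_i$ for derivations $D_0,\dots,D_m$ of $F_P$. Check this first.

The coordinates of a bilinear system are finite. So if a bilinear realization exists, $F_P$ is linearizable by Lemma 2. Conversely, if $F_P$ is linearizable, a basis of $qU\subset F_P(q)$ provides the states of a bilinear system with output $y\in F_P(\mathbf u)$. Thus Theorem 1(c) decides (b).

If the output is linear, then $y=g_0+\sum u_ig_i$ with all $g_i\in F_P$ finite. Conversely, if $y$ has this form, a basis of the smallest stable space containing the $g_i$ provides the states of a bilinear realization with linear output. Thus Theorem 1(b) decides (a). ∎

## 6. Examples

**Example 1.** For $\lambda\in k\setminus\{0,1\}$, consider
$$\lambda yy''-(\lambda-1)(y')^2-\lambda^2uy^2=0.$$
Here $F_P=k(x,y)$ with $x=y'/(\lambda y)$, and
$$x'=u-x^2,\qquad y'=\lambda xy.$$
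So an input-affine rational realization exists for every such $\lambda$. Its vector fields are $D_0=-x^2\partial_x+\lambda xy\,\partial_y$ and $D_1=\partial_x$, and
$$D_0(x^jy)=(\lambda-j)x^{j+1}y,\qquad D_1(x^jy)=jx^{j-1}y.$$
A bilinear realization with linear output therefore exists exactly when $\lambda$ is a positive integer. It needs $\lambda+1$ states, although the order and degree of the equation are fixed.

For every integer $\lambda\ne0,1$, the system $w_1'=w_2$, $w_2'=uw_1$, $y=w_1^\lambda$ is a bilinear realization with rational output. For other $\lambda$ there is none. Indeed, take $D=D_0$, $g=y$ and $A=k[x,y^{\pm1}]$. In $k(t,\eta)((\varepsilon))$ with $t'=1$ and $\eta'=\lambda\eta/t$, the assignment
$$c=\varepsilon,\qquad\varphi(x)=1/(\varepsilon t),\qquad\varphi(y)=\eta$$
is a test point with $c\varphi(y^\dagger)=\lambda/t$. If $F_P$ is linearizable, then $y^\dagger$ is an integer combination of the $R_j$ plus a constant, and (9) forces $\lambda\in\mathbb Z$.

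**Example 2.** The fields $D_0,D_1$ above generate $\mathfrak{sl}_2$. Add a coordinate $z$ and the field $D_2=y\,\partial_z$. By the same formulas, these three fields of degree at most two generate a finite-dimensional Lie algebra exactly when $\lambda\in\mathbb Z_{\ge0}$, and its dimension is then $\lambda+4$. So no test that computes brackets up to a length depending only on the dimension and degree can replace Algorithm 2.
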